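\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{problem}[theorem]{Problem}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\one}{\mathbf{1}}

\title{The fastest and slowest transitive coupon collectors\\ with a given distribution of pairwise intensities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $X$ be a random subset of an $n$-set whose law is invariant under a transitive group, and let $T$ be the number of independent copies of $X$ needed to cover the set. Falgas-Ravry, Larsson and Markstr\"om asked for estimates of $T$ in terms of the coupon size $\mu$ and the pairwise intensities $\Pr(x,y\in X)$.

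For $\mu$-uniform coupons with $\mu\le n^{1-\varepsilon}$, we find the exact range of first-order values of $T$ that are compatible with a given distribution of pairwise intensities, measured on the logarithmic scale. The range is an interval. Its lower end is the second moment bound, and its upper end is given by a variational formula of Parisi type. The two ends are attained by collectors on a tree which have identical pairwise intensities. The upper bound follows from a non-asymptotic tail inequality valid for every transitive collector.

As a consequence, a transitive collector with $\mu=o(n)$ beats the first moment bound by a constant factor whenever, for some fixed $\rho\in(0,1)$, at least $n^{\ell(\rho)+\varepsilon}$ points $y$ satisfy $\Pr(y\in X\mid x\in X)\ge\rho$. Here $\ell(\rho)=\frac{1-\rho}{\rho}\log\frac1{1-\rho}$, and this exponent is best possible for every $\rho$.
\end{abstract}

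\section{Introduction}

A collector receives independent copies of a random subset $X$ of an $n$-set $V$, and stops at the time $T$ when they cover $V$. If all points are equally likely to lie in $X$ and $\mu=\E|X|$, then the union bound shows that $T$ is at most about $n\log n/\mu$. Correlations between the points can make it much smaller. This paper asks how much smaller, when all we know is the correlations of pairs.

The question is due to Falgas-Ravry, Larsson and Markstr\"om~\cite{FLM}. They proved that the union bound is tight under several hypotheses of weak correlation, and they called a collector \emph{fast} if it beats that bound by a constant factor. They found two mechanisms for being fast. They then asked whether there are others, whether some condition on the pairwise intensities forces a collector to be fast, and how the covering time of a fast collector can be estimated. The first part of their closing problem \cite[Problem~6.1]{FLM} asks for estimates of the median of $T$, for uniform transitive $X$, in terms of $\mu$ and the pairwise intensities.

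We give such estimates. For $\mu\le n^{1-\varepsilon}$ they are the best possible first-order bounds in terms of the exponent of $\mu$ and the \emph{profile} of $X$, which records how many pairs have each intensity. The lower bound is a second moment calculation. The main work lies in the upper bound, which holds for all $\mu$. It says that among transitive collectors with a given profile, the slowest is, to first order, one whose coupons are produced by percolation on a tree.

Section~\ref{sec:prelim} contains the second moment bound and some facts from information theory. The main theorems are stated in Section~\ref{sec:results} and proved in Sections~\ref{sec:gauss}--\ref{sec:extremal}. In Section~\ref{sec:fast} we deduce the criterion for fast coverage, and identify the profiles which determine $T$. Section~\ref{sec:apps} has two short applications, and Section~\ref{sec:conclusion} some open problems.

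\subsection{Definitions}

We use the terminology of~\cite{FLM}. The random set $X$ is \emph{transitive} if its law is invariant under a transitive group of permutations of $V$, and \emph{$\mu$-uniform} if $|X|=\mu$ almost surely. We write $T_{1/2}$ for the least $t$ with $\Pr(T\le t)\ge\frac12$.

Throughout, $X$ is transitive and $\mu=\E|X|>0$. Put
\[
q=\Pr(x\in X)=\frac{\mu}{n},\qquad q_{xy}=\Pr(x,y\in X),\qquad t_0=\frac{\log n}{q}=\frac{n\log n}{\mu}.
\]
The $q_{xy}$ are the \emph{pairwise intensities}, and we call $\rho_{xy}=q_{xy}/q$ the \emph{overlap} of $x$ and $y$. For $0<\rho\le1$ let
\[
N(\rho)=|\{y\in V:\rho_{xy}\ge\rho\}|,\qquad \Phi(\rho)=\log\frac{n}{N(\rho)}.
\]
By transitivity these do not depend on $x$.

Asymptotic statements refer to a sequence of collectors with $n\to\infty$, and \emph{whp} means with probability tending to $1$. Let $\phi:(0,1)\to[0,1]$ be non-decreasing. The sequence has \emph{profile} $\phi$ if
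\[
N(\rho)=n^{1-\phi(\rho)+o(1)}
\]
at every continuity point $\rho$ of $\phi$. By Helly's selection theorem, every sequence has a subsequence with a profile. We always set $\phi(1)=1$, and write $\phi(0+)$ and $\phi(1-)$ for the one-sided limits.

A sequence with $q$ bounded away from $1$ is \emph{fast} if, for some fixed $\eta>0$, whp
\[
T\le(1-\eta)\frac{\log n}{-\log(1-q)}.
\]
Finally, let
\[
\ell(\rho)=\frac{1-\rho}{\rho}\log\frac1{1-\rho}=1-\sum_{j\ge1}\frac{\rho^j}{j(j+1)}.
\]
This function decreases from $\ell(0)=1$ to $\ell(1)=0$.

\subsection{Some examples}

\begin{example}[Half blocks]\label{ex:half}
Fix $0<\alpha<1$ and split $V$ into blocks of the same even size $b=n^{\alpha+o(1)}$. Let $X$ be a uniformly random half of a uniformly random block. The profile equals $1-\alpha$ on $(0,\frac12)$ and $1$ on $(\frac12,1)$.
\end{example}

Consider all uniform transitive collectors which have this profile and satisfy $\mu\le n^{1-\varepsilon}$ for some $\varepsilon>0$. Our results show that none of them is fast if $\alpha\le\frac12$, and that all of them are fast if $\alpha>\log2=0.693\ldots$\,. For $\frac12<\alpha\le\log 2$ some are fast and some are not, and both behaviours occur with one and the same matrix $(q_{xy})$.

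The next two examples turn out to be extremal. In both, $V$ is the set of leaves of a rooted tree in which the number of children of a node depends only on its depth.

\begin{example}[Subtree collector]\label{ex:subtree}
Choose a depth at random, then choose a prescribed number of nodes of that depth uniformly at random. Let $X$ consist of all leaves below these nodes.
\end{example}

\begin{example}[Percolation collector]\label{ex:perc}
Select the root, and let every selected node independently select a uniformly random set of its children, of a size depending on its depth. Let $X$ be the set of selected leaves.
\end{example}

\subsection{Previous work}

For the long history of coupon collecting we refer to~\cite{FLM}. Aldous~\cite{Ald91} gave a general criterion for $T$ to be concentrated, which does not locate $T$. The closest result to ours is \cite[Theorem~3.3]{FLM}, which bounds $T$ from below by the second moment method; our lower bound is that argument expressed through the profile. The sufficient conditions for fast coverage in \cite[Theorem~4.2]{FLM} require either coupons of more than average size, or coupons containing whole parts of a partition of $V$. More recently, Berend and Sher~\cite{BS} studied uniformly random $\mu$-sets for growing $\mu$. Zderzhikov and Shabanov~\cite{ZS} proved that when $\mu$ divides $n$, a random block of a partition minimises $\E T$ among $\mu$-uniform collectors.

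After exchanging the roles of points and coupons, $T$ is the size at which a random sample becomes an $\varepsilon$-net~\cite{HW}. Bounds on nets and on consistent learners in terms of packing numbers are known; see \cite{BLL,KZ}. These hold up to constant factors, so they do not decide whether a collector is fast.

Our proof draws on two other areas. Examples~\ref{ex:subtree} and~\ref{ex:perc} are relatives of Derrida's generalised random energy model~\cite{Der}. Our upper bound has the shape of the replica symmetry breaking bounds of Guerra~\cite{Gue} and of Franz and Leone~\cite{FL}, whose proofs use the product structure and convexity properties of particular models. Having no such structure, we build a hierarchy by observing an uncovered point through Gaussian noise. This is Eldan's stochastic localisation~\cite{Eld}, in the form given by El Alaoui and Montanari~\cite{EM}. Liu~\cite{Liu} and Zadik~\cite{Zad} have used rate--distortion functions and Gaussian channels in place of chaining, to estimate suprema of Gaussian processes up to constant factors; see also Chu and Raginsky~\cite{CR}.

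\section{Preliminaries: the second moment and information}\label{sec:prelim}

\subsection{The second moment bound}

As in~\cite{FLM}, it is convenient to let the coupons arrive at the times of a Poisson process of rate $1$. Let $\widetilde T$ be the resulting covering time. Then $\E\widetilde T=\E T$. If $t\to\infty$, then whp $(1+o(1))t$ coupons arrive by time $t$. Since $t_0\to\infty$, a whp bound of the form $(s+o(1))t_0$ holds for $T$ if and only if it holds for $\widetilde T$.

Define
\begin{equation}\label{eq:sminus}
s_-(\phi)=\inf_{0<\rho\le1}\frac{\phi(\rho)}{\rho}.
\end{equation}

\begin{proposition}\label{prop:lower}
Let $X$ be transitive with profile $\phi$, and suppose that $|X|\le n^{1-\varepsilon}$ almost surely, for a fixed $\varepsilon>0$. Then whp $T\ge(s_-(\phi)-o(1))t_0$.
\end{proposition}

\begin{proof}
Write $s_-=s_-(\phi)\le 1$ and fix $0<s<s_-$. Let $Z$ be the number of points uncovered at the continuous time $t=st_0$. Two points $x,y$ are both uncovered with probability $e^{-t(2q-q_{xy})}$, so
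\[
\frac{\operatorname{Var}Z}{(\E Z)^2}=\frac1n\sum_y\bigl(n^{s\rho_{xy}}-1\bigr).
\]
Choose continuity points $r_1<\dots<r_m$ of $\phi$, and put $r_{m+1}=1$, so that $r_1\le\varepsilon/2$ and $r_{j+1}-r_j\le(s_--s)r_1/2$ for every $j$.

We have $\sum_y\rho_{xy}=\E[\,|X|\mid x\in X]\le n^{1-\varepsilon}$. As $e^z-1\le ze^z$, the points with $\rho_{xy}<r_1$ contribute at most $n^{-\varepsilon/2}\log n$. The points with $r_j\le\rho_{xy}\le r_{j+1}$ contribute at most
\[
n^{-\phi(r_j)+sr_{j+1}+o(1)}\le n^{-(s_--s)r_1/2+o(1)}.
\]
By Chebyshev's inequality, whp $Z>0$.
\end{proof}

The restriction on $|X|$ cannot be dropped.

\begin{example}\label{ex:large}
Let $m$ be a power of $2$, let $n=2^m$, and split $V$ into $m$ blocks of size $\mu=n/m$. With probability $m^{-1/2}$ let $X$ be a random block, and otherwise let it be a uniformly random $\mu$-set. Distinct points have overlap $o(1)$, so $\phi\equiv1$ and $s_-(\phi)=1$. However, whp all blocks appear within $2m^{3/2}\log m=o(t_0)$ draws.
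\end{example}

\subsection{Information}

We write $D(\cdot\|\cdot)$ for relative entropy and $I(\cdot\,;\cdot\mid\cdot)$ for conditional mutual information, and use their chain rules freely. For numbers $a,r\in[0,1]$, $D(a\|r)$ is the relative entropy of the corresponding Bernoulli laws. We put $0\log0=0$ and
\[
\theta(g)=g\log g-g+1\ge0.
\]
For $g\ge0$ and $0\le u\le1$,
\begin{equation}\label{eq:theta}
\theta(g)-g\log(1-u)\ge u,\qquad\text{with equality when }g=1-u.
\end{equation}

We need two standard facts about Gaussian measures. The first is the logarithmic Sobolev inequality of Gross~\cite{Gro}. If $Y$ is a Gaussian vector with any mean and with covariance $\tau\,\mathrm{Id}$, and $f=f(Y)$ is smooth and positive, then
\begin{equation}\label{eq:lsi}
\E[f\log f]-\E f\log\E f\le\frac\tau2\,\E\bigl[f\,|\nabla\log f|^2\bigr].
\end{equation}

For the second, let $\xi$ be a random vector with finitely many values, let $B$ be an independent standard Brownian motion, and put
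\begin{equation}\label{eq:obs}
Y_\tau=\tau\xi+B_\tau,\qquad\cY_\tau=\sigma(Y_s:s\le\tau).
\end{equation}
Then, by \cite{Dun,GSV},
\begin{equation}\label{eq:immse}
I(\xi;Y_\tau)=I(\xi;\cY_\tau)=\frac12\int_0^\tau\E\bigl|\xi-\E[\xi\mid\cY_s]\bigr|^2\,ds.
\end{equation}
The integrand is continuous and non-increasing in $s$, and tends to $0$ as $s\to\infty$.

\section{General bounds on the covering time}

\subsection{Results}\label{sec:results}

A \emph{scheme} consists of levels $0<\rho_1<\dots<\rho_k=1$ and weights $\lambda_1,\dots,\lambda_k\ge0$ with $\sum_i\lambda_i=1$ and $\lambda_k>0$. Given a scheme, put
\[
\Lambda_i=\lambda_i+\dots+\lambda_k,\qquad\gamma_i=\frac{\Lambda_{i+1}}{\Lambda_i},\qquad r_i=\frac{\rho_i}{\rho_{i+1}},
\]
and define its \emph{rate} $\kappa$ by the backward recursion
\begin{equation}\label{eq:rec}
u_k=1,\qquad 1-u_i=(1-r_iu_{i+1})^{\gamma_i}\quad(1\le i<k),\qquad\kappa=\frac{u_1}{\rho_1}.
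\end{equation}
The rate is positive and depends continuously on the levels. Our first result holds for every $n$ and has no error term.

\begin{theorem}\label{thm:tail}
For every transitive $X$, every scheme and every $t>0$,
\[
\Pr(\widetilde T>t)\le\exp\Bigl(\sum_{i=1}^k\lambda_i\Phi(\rho_i)-\kappa qt\Bigr).
\]
In particular, $\E T\le\bigl(1+\sum_i\lambda_i\Phi(\rho_i)\bigr)/(\kappa q)$.
\end{theorem}

With one level this is the union bound. With levels $(\rho,1)$ and weights $(1-\gamma,\gamma)$ it gives
\begin{equation}\label{eq:two}
\Pr(\widetilde T>t)\le\frac{n}{N(\rho)^{1-\gamma}}\exp\Bigl(-qt\,\frac{1-(1-\rho)^\gamma}{\rho}\Bigr).
\end{equation}
Taking the infimum over all schemes, define
\begin{equation}\label{eq:splus}
s_+(\phi)=\inf\ \frac1\kappa\sum_{i=1}^k\lambda_i\phi(\rho_i).
\end{equation}

\begin{theorem}\label{thm:bounds}
Let $X$ be transitive with profile $\phi$. Then whp
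\[
T\le\bigl(s_+(\phi)+o(1)\bigr)\frac{n\log n}{\mu}.
\]
If in addition $|X|\le n^{1-\varepsilon}$ almost surely, for a fixed $\varepsilon>0$, then whp
\[
T\ge\bigl(s_-(\phi)-o(1)\bigr)\frac{n\log n}{\mu}.
\]
\end{theorem}

Neither constant can be improved, for any profile.

\begin{theorem}\label{thm:sharp}
Let $\phi:(0,1)\to[0,1]$ be non-decreasing and let $1-\phi(0+)\le\beta\le1$. For an unbounded sequence of values of $n$, there are $\mu$-uniform random subsets $X^-$ and $X^+$ of an $n$-set, invariant under the same transitive group, with the following properties.
\begin{enumerate}
\item[(i)] $\mu=n^{\beta+o(1)}$ and $\mu=o(n)$.
\item[(ii)] $X^-$ and $X^+$ have exactly the same pairwise intensities, and have profile $\phi$.
\item[(iii)] Whp $T(X^-)=(s_-(\phi)+o(1))t_0$ and $T(X^+)=(s_+(\phi)+o(1))t_0$.
\item[(iv)] For each $s\in[s_-(\phi),s_+(\phi)]$, some mixture of the laws of $X^-$ and $X^+$ has $T_{1/2}=(s+o(1))t_0$.
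\end{enumerate}
\end{theorem}

The condition on $\beta$ is necessary, since a $\mu$-uniform collector has $\mu=\sum_y\rho_{xy}\ge\rho N(\rho)$. So for each admissible pair $(\phi,\beta)$ with $\beta<1$, the possible limits of $T_{1/2}/t_0$ over uniform transitive collectors form exactly the interval $[s_-(\phi),s_+(\phi)]$.

Here is the plan of the proof of Theorem~\ref{thm:tail}. We condition on $V$ not being covered, and pick an uncovered point $v$. On a tree, we would reveal the ancestors of $v$ one at a time. The ancestor at level $\rho_i$ has entropy $\Phi(\rho_i)$, which limits how far knowing it can bias the coupons. On the other hand the coupons must be biased, because they all miss $v$. A general collector has no ancestors. Balls are a poor replacement, since two points having overlap $\rho$ with a third may have a much smaller overlap with each other. In Sections~\ref{sec:gauss} and~\ref{sec:filtration} we show that noisy observations of $v$ replace the ancestors with no loss. Section~\ref{sec:one} finds the least bias which allows a coupon to miss $v$.

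\subsection{Proofs: Gaussian observations of a random point}\label{sec:gauss}

Let $h(S)=\Pr(X=S)$, and let $\cS$ be the family of non-empty sets $S$ with $h(S)>0$. For $x\in V$ define $\xi_x\in\R^{\cS}$ by
\[
\xi_x(S)=\sqrt{h(S)/q}\;\one_{\{x\in S\}}.
\]
These are unit vectors, and $\langle\xi_x,\xi_y\rangle=\rho_{xy}$. Each symmetry $\pi$ of $X$ permutes the coordinates of $\R^\cS$, and this orthogonal map sends $\xi_x$ to $\xi_{\pi x}$.

The proof of the next lemma adapts Gross's derivation of hypercontractivity from~\eqref{eq:lsi}. Transitivity lets us apply~\eqref{eq:lsi} to a single component of a Gaussian mixture.

\begin{lemma}\label{lem:gauss}
Let $v$ be uniform on $V$, let $\xi=\xi_v$, and define $Y_\tau$ by~\eqref{eq:obs}. For all $\tau\ge0$ and $0<\rho\le1$,
\[
I(\xi;Y_\tau)\le-\log\Bigl(\frac1n\sum_ye^{-\tau(1-\rho_{xy})/2}\Bigr)\le\Phi(\rho)+\frac\tau2(1-\rho).
\]
\end{lemma}

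\begin{proof}
The second inequality follows by keeping only the terms with $\rho_{xy}\ge\rho$.

For the first, let $\E_0$ denote expectation when $Y$ is a standard Brownian motion, and $\E_x$ expectation when it has drift $\xi_x$. The density of the law of $Y_\tau$ in~\eqref{eq:obs}, with respect to its driftless law, is
\[
L_\tau(y)=\frac1n\sum_xe^{\langle y,\xi_x\rangle-\tau/2}.
\]
The chain rule gives $I(\xi;Y_\tau)=\tau/2-\E_0[L_\tau\log L_\tau]$, where $L_\tau$ is evaluated at $Y_\tau$. For $1<\alpha\le2$ set
\[
A(\alpha,\tau)=\E_0L_\tau^\alpha,\qquad G(\alpha,\tau)=\frac{\E_0[L_\tau^\alpha|\nabla\log L_\tau|^2]}{A(\alpha,\tau)},\qquad R(\alpha,\tau)=\frac{\log A(\alpha,\tau)}{\alpha-1}.
\]
Since $|\nabla\log L_\tau|\le1$, we may differentiate under the expectations. Under $\E_0$ we have $dL_\tau=L_\tau\langle\nabla\log L_\tau,dY_\tau\rangle$. It\^o's formula therefore gives $\partial_\tau A=\frac12\alpha(\alpha-1)AG$, that is,
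\[
\partial_\tau R=\frac\alpha2G.
\]

If a function $f$ is invariant under the symmetries of $X$, then $\E_xf(Y_\tau)$ does not depend on $x$. It thus equals its average over $x$, which is $\E_0[L_\tau f]$. Both $L_\tau$ and $|\nabla\log L_\tau|$ are invariant. So~\eqref{eq:lsi}, applied under $\E_x$ to $f=L_\tau^{\alpha-1}$, reads
\[
(\alpha-1)\partial_\alpha A-A\log A\le\frac\tau2(\alpha-1)^2AG.
\]
Dividing by $(\alpha-1)^2A$, we get $\partial_\alpha R\le\frac\tau2G=\frac\tau\alpha\partial_\tau R$. Hence, for fixed $\tau$, the function $\alpha\mapsto R(\alpha,\tau/\alpha)$ is non-increasing on $(1,2]$.

As $\alpha\downarrow1$ this function tends to $\E_0[L_\tau\log L_\tau]$. At $\alpha=2$ it equals
\[
\log\E_0L_{\tau/2}^2=\log\Bigl(\frac1n\sum_ye^{\tau\rho_{xy}/2}\Bigr).
\]
Comparing the two values proves the lemma.
\end{proof}

\subsection{Proofs: a substitute for the tree}\label{sec:filtration}

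\begin{lemma}\label{lem:filtration}
Let $v$ be uniform on $V$. Let $X'_1,\dots,X'_M$ be random subsets of $V$, depending on $v$ and on each other in any way, with $\Pr(X'_j\ne\emptyset)\le\delta$ for every $j$. Put $\xi=\xi_v$ and $\cF_j=\sigma(X'_1,\dots,X'_j)$, and fix levels $0<\rho_1<\dots<\rho_k=1$.

On an extension of the probability space there are $\sigma$-fields $\cF_{j-1}\subseteq\cG_{j,1}\subseteq\dots\subseteq\cG_{j,k}$, for $1\le j\le M$, such that
\begin{enumerate}
\item[(a)] $\xi$ is $\cG_{j,k}$-measurable, and $\E\bigl|\E[\xi\mid\cG_{j,i}]\bigr|^2\ge\rho_i-4\delta$ for $i<k$;
\item[(b)] $\sum_{j=1}^MI(X'_j;\cG_{j,i}\mid\cF_{j-1})\le\Phi(\rho_i)$ for $1\le i\le k$.
\end{enumerate}
\end{lemma}

\begin{proof}
Define $Y$ by~\eqref{eq:obs}, with $B$ independent of everything else. For $0\le j\le M$ let
\[
e_j(\tau)=\E\bigl|\xi-\E[\xi\mid\cF_j\vee\cY_\tau]\bigr|^2,\qquad I_j(\tau)=I(\xi;\cY_\tau\mid\cF_j).
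\]
Applying~\eqref{eq:immse} conditionally on $\cF_j$ gives $I_j(\tau)=\frac12\int_0^\tau e_j$. Given $\xi$, the process $Y$ is independent of $\cF_M$. Expanding $I(\xi,X'_j;\cY_\tau\mid\cF_{j-1})$ in the two possible orders therefore gives
\begin{equation}\label{eq:drop}
I_{j-1}(\tau)-I_j(\tau)=I(X'_j;\cY_\tau\mid\cF_{j-1}).
\end{equation}

For $i<k$, let $\tau_{j,i}$ be the least $\tau\ge0$ with $e_j(\tau)\le1-\rho_i$. These times are deterministic, finite and non-decreasing in $i$. Put $\cG_{j,0}=\cF_{j-1}$ and
\[
\cG_{j,i}=\cF_{j-1}\vee\cY_{\tau_{j,i}}\quad(1\le i<k),\qquad\cG_{j,k}=\cG_{j,k-1}\vee\sigma(\xi).
\]

\medskip\noindent\textbf{Part (a).}
Write $\E[\xi\mid\cF_j\vee\cY_{\tau_{j,i}}]$ as a function, with values in the unit ball, of $X'_1,\dots,X'_j$ and $(Y_s)_{s\le\tau_{j,i}}$. Substituting $\emptyset$ for $X'_j$ produces a $\cG_{j,i}$-measurable estimator of $\xi$, which differs from the original one with probability at most $\delta$. Its mean square error is thus at most $1-\rho_i+4\delta$. The least mean square error of a $\cG_{j,i}$-measurable estimator is $1-\E|\E[\xi\mid\cG_{j,i}]|^2$, and (a) follows.

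\medskip\noindent\textbf{Part (b).}
Fix $i<k$ and let
\[
\Psi_j=\max_{\tau\ge0}\Bigl(I_j(\tau)-\frac\tau2(1-\rho_i)\Bigr).
\]
Since $I_j'=e_j/2$ is non-increasing, the maximum is attained at $\tau_{j,i}$. Using the same value of $\tau$ in $\Psi_{j-1}$ and applying~\eqref{eq:drop}, we get
\[
\Psi_{j-1}-\Psi_j\ge I_{j-1}(\tau_{j,i})-I_j(\tau_{j,i})=I(X'_j;\cG_{j,i}\mid\cF_{j-1}).
\]
Now sum over $j$. We have $\Psi_M\ge0$, and $\Psi_0\le\Phi(\rho_i)$ by Lemma~\ref{lem:gauss}. This proves (b) for $i<k$.

For $i=k$, the $j$th summand equals $I(X'_j;\xi\mid\cF_{j-1})$, so the sum is at most the entropy of $\xi$. We have $\xi_x=\xi_y$ exactly when $\rho_{xy}=1$. Hence $\xi$ is uniform on $n/N(1)$ values, and its entropy is $\Phi(1)$.
\end{proof}

\subsection{Proofs: the cost of missing a point}\label{sec:one}

For $0<\gamma\le1$ and $0<p\le w$, let
\[
W_\gamma(p,w)=\frac{p}{1-(1-p/w)^\gamma}.
\]
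In the variables $w_i=\rho_i/u_i$, the recursion~\eqref{eq:rec} becomes
\begin{equation}\label{eq:recw}
w_k=1,\qquad w_i=W_{\gamma_i}(\rho_i,w_{i+1}),\qquad\kappa=1/w_1.
\end{equation}
The reason for this change of variables is the following.

\begin{lemma}\label{lem:concave}
The function $W_\gamma$ is jointly concave, non-increasing in $p$, and non-decreasing in $w$.
\end{lemma}

\begin{proof}
Let $a=w^\gamma$ and $b=(w-p)^\gamma$. Then $W_\gamma(p,w)=a(a^{1/\gamma}-b^{1/\gamma})/(a-b)$, so
\[
W_\gamma(p,w)=\frac1\gamma\int_0^1w^\gamma M_z^{1-\gamma}\,dz,\qquad\text{where }M_z=\bigl((1-z)w^\gamma+z(w-p)^\gamma\bigr)^{1/\gamma}.
\]
Here $M_z$ is a power mean, of order $\gamma\le1$, of $w$ and $w-p$. The integrand is a weighted geometric mean of $w$ and $M_z$. Both kinds of mean are concave and non-decreasing in their arguments, and the lemma follows.
\end{proof}

For $0<\epsilon<1$, let $h_\epsilon$ be the law of a set which is a copy of $X$ with probability $\epsilon$ and is empty otherwise.

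\begin{lemma}\label{lem:one}
Fix a scheme with rate $\kappa$. Let $v$ be a random point and $X'$ a random subset of $V$, with $v\notin X'$ almost surely. Let $\cG_1\subseteq\dots\subseteq\cG_k$ be $\sigma$-fields such that $\xi_v$ is $\cG_k$-measurable and $\E|\E[\xi_v\mid\cG_i]|^2\ge\rho_i$ for every $i$. Then
\[
\sum_{i=1}^k\lambda_i\,\E\,D\bigl(\Pr(X'\in\cdot\mid\cG_i)\,\big\|\,h_\epsilon\bigr)\ge\epsilon q\kappa.
\]
\end{lemma}

\begin{proof}
We may assume that $X'$ lies in the support of $h_\epsilon$, as otherwise the left side is infinite. For $S\in\cS$ define two bounded martingales by
\[
g_i(S)=\frac{\Pr(X'=S\mid\cG_i)}{\epsilon h(S)},\qquad p_i(S)=\Pr(v\in S\mid\cG_i).
\]
The vector $\xi_v$ determines whether $v\in S$. Hence $p_k(S)=\one_{\{v\in S\}}$, and $g_k(S)p_k(S)=0$. For probability distributions $P,Q$ we have $D(P\|Q)=\sum Q\,\theta(P/Q)$. Discarding the term $S=\emptyset$, we see that the left side of the lemma is at least
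\begin{equation}\label{eq:sumS}
\epsilon\sum_{S\in\cS}h(S)\sum_i\lambda_i\,\E\,\theta(g_i(S)).
\end{equation}

\medskip\noindent\textbf{Step 1: eliminating $g$.}
Fix $S$ and drop it from the notation. Define $\cG_i$-measurable variables $\hat u_i\in[0,1]$ by
\[
\hat u_k=p_k,\qquad1-\hat u_i=\bigl(1-\E[\hat u_{i+1}\mid\cG_i]\bigr)^{\gamma_i}.
\]
We claim that
\begin{equation}\label{eq:step1}
\sum_i\lambda_i\,\E\,\theta(g_i)\ge\E\hat u_1.
\end{equation}
Let $a_i=-\Lambda_i\E[g_i\log(1-\hat u_i)]$. Since $g_kp_k=0$, we have $a_k=0$. The function $(g,b)\mapsto g\log(g/b)$ is jointly convex, so
\[
\E\Bigl[g_{i+1}\log\frac{g_{i+1}}{1-\hat u_{i+1}}\Bigm|\cG_i\Bigr]\ge g_i\log\frac{g_i}{1-\E[\hat u_{i+1}\mid\cG_i]}.
\]
Multiplying by $\Lambda_{i+1}=\gamma_i\Lambda_i$ and taking expectations gives
\[
\Lambda_{i+1}\bigl(\E\,\theta(g_{i+1})-\E\,\theta(g_i)\bigr)+a_{i+1}\ge a_i.
\]
In particular all the $a_i$ are finite. Summing over $i<k$ and using $\Lambda_1=1$, we obtain
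\[
\sum_i\lambda_i\,\E\,\theta(g_i)\ge\E\,\theta(g_1)+a_1=\E\bigl[\theta(g_1)-g_1\log(1-\hat u_1)\bigr].
\]
By~\eqref{eq:theta}, this proves~\eqref{eq:step1}.

\medskip\noindent\textbf{Step 2: averaging over the coupons containing $v$.}
Let $S$ now be a copy of $X$, independent of everything else, and let $\E^*$ denote expectation conditional on $v\in S$. Thus
\[
\E^*f=\frac1q\sum_{S\in\cS}h(S)\,\E\bigl[\one_{\{v\in S\}}f(S)\bigr].
\]
By the definition of $\xi_v$,
\begin{equation}\label{eq:overlap}
\E^*p_i=\frac1q\sum_{S\in\cS}h(S)\,\E\,p_i(S)^2=\E\bigl|\E[\xi_v\mid\cG_i]\bigr|^2\ge\rho_i.
\end{equation}
Since $\gamma z\le1-(1-z)^\gamma\le z$ on $[0,1]$, backward induction gives $(\lambda_k/\Lambda_i)p_i\le\hat u_i\le p_i$. Under $\E^*$ we have $p_i>0$ almost surely, so $\hat w_i=p_i/\hat u_i$ is well defined and lies in $[1,1/\lambda_k]$.

We show by backward induction that $\E^*\hat w_i\le w_i$. Both sides equal $1$ when $i=k$. For $i<k$, Bayes' rule gives
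\[
\E[\hat u_{i+1}\mid\cG_i]=p_i\,\E^*[1/\hat w_{i+1}\mid\cG_i,S].
\]
Put $z_i=1/\E^*[1/\hat w_{i+1}\mid\cG_i,S]$. Then $p_i\le z_i$ and $\hat w_i=W_{\gamma_i}(p_i,z_i)$. Also $z_i\le\E^*[\hat w_{i+1}\mid\cG_i,S]$, by Jensen's inequality. With~\eqref{eq:overlap} and the induction hypothesis, this yields
\[
\rho_i\le\E^*p_i\le\E^*z_i\le w_{i+1}.
\]
Lemma~\ref{lem:concave} and~\eqref{eq:recw} now give
\[
\E^*\hat w_i\le W_{\gamma_i}(\E^*p_i,\E^*z_i)\le W_{\gamma_i}(\rho_i,w_{i+1})=w_i,
\]
completing the induction. Finally,
\[
\sum_{S\in\cS}h(S)\,\E\,\hat u_1(S)=q\,\E^*[1/\hat w_1]\ge q/w_1=q\kappa.
\]
Together with~\eqref{eq:sumS} and~\eqref{eq:step1}, this proves the lemma.
\end{proof}

\subsection{Proofs: the upper bound}

\begin{proof}[Proof of Theorem~\ref{thm:tail}]
Let $M>t$ be an integer, let $\epsilon=t/M$, and let $X'_1,\dots,X'_M$ be independent with law $h_\epsilon$. Let $P_M$ be the probability that they fail to cover $V$. Since $\mathrm{Bin}(M,t/M)$ converges to the Poisson law with mean $t$, we have $P_M\to\Pr(\widetilde T>t)>0$ as $M\to\infty$.

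From now on condition on this failure, and let $v$ be a uniformly chosen uncovered point. The conditioned law is invariant under the symmetries of $X$, so $v$ is uniform on $V$. Each $X'_j$ misses $v$, and is non-empty with probability at most $\delta=\epsilon/P_M$. Note that $\delta\to0$.

The conditioned law of $(X'_1,\dots,X'_M)$ has relative entropy $\log(1/P_M)$ with respect to the product law. By the chain rule,
\[
\sum_{j=1}^M\E\,D\bigl(\Pr(X'_j\in\cdot\mid\cF_{j-1})\,\big\|\,h_\epsilon\bigr)=\log\frac1{P_M}.
\]
Take the $\sigma$-fields $\cG_{j,i}$ from Lemma~\ref{lem:filtration}. Replacing $\cF_{j-1}$ by $\cG_{j,i}$ increases the $j$th term by exactly $I(X'_j;\cG_{j,i}\mid\cF_{j-1})$. So part (b) of that lemma gives
\[
\sum_{j=1}^M\sum_{i=1}^k\lambda_i\,\E\,D\bigl(\Pr(X'_j\in\cdot\mid\cG_{j,i})\,\big\|\,h_\epsilon\bigr)\le\log\frac1{P_M}+\sum_{i=1}^k\lambda_i\Phi(\rho_i).
\]
For large $M$, let $\kappa_\delta$ be the rate of the scheme with the same weights and with levels $\rho_1-4\delta,\dots,\rho_{k-1}-4\delta,1$. By part (a) and Lemma~\ref{lem:one}, the left side is at least $M\epsilon q\kappa_\delta=tq\kappa_\delta$. Letting $M\to\infty$ proves the tail bound. The bound on $\E T$ follows by integrating the minimum of $1$ and the tail bound.
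\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bounds}]
The lower bound is Proposition~\ref{prop:lower}. For the upper bound, let $s>s_+(\phi)$ and choose a scheme with $\sum_i\lambda_i\phi(\rho_i)<s\kappa$. Since $\phi$ is non-decreasing and $\kappa$ is continuous, this inequality survives a small decrease of $\rho_1,\dots,\rho_{k-1}$. We may thus assume that these are continuity points of $\phi$. As $\Phi(1)\le\log n$, Theorem~\ref{thm:tail} gives
\[
\Pr(\widetilde T>st_0)\le n^{\sum_i\lambda_i\phi(\rho_i)-s\kappa+o(1)}=o(1).\qedhere
\]
\end{proof}

\subsection{Proofs: the extremal collectors}\label{sec:extremal}

We first express $\kappa$ as a large deviation cost. Fix levels $0<\rho_1<\dots<\rho_k=1$. A \emph{path} is a vector $\nu$ with $1/\rho_1\ge\nu_1\ge\dots\ge\nu_k=0$. Its \emph{costs} are
\[
J_1(\nu)=\frac{\theta(\rho_1\nu_1)}{\rho_1},\qquad J_{i+1}(\nu)=J_i(\nu)+\nu_i\,D\Bigl(\frac{\nu_{i+1}}{\nu_i}\Bigm\|r_i\Bigr),
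\]
where the last term is $0$ if $\nu_i=0$. The paths form a compact convex set, on which each $J_i$ is continuous and convex.

\begin{lemma}\label{lem:dual}
For every scheme, $\kappa=\min_\nu\sum_i\lambda_iJ_i(\nu)$.
\end{lemma}

\begin{proof}
We have $\sum_i\lambda_iJ_i=J_1+\sum_{i<k}\Lambda_{i+1}(J_{i+1}-J_i)$. For $a,u\in[0,1]$ and $0<r<1$,
\[
D(a\|r)\ge a\log(1-u)-\log(1-ru),
\]
since the difference of the two sides is $D(a\|a^*)$ with $a^*=r(1-u)/(1-ru)$. By~\eqref{eq:rec}, it follows that
\[
\Lambda_{i+1}(J_{i+1}-J_i)\ge\Lambda_{i+1}\nu_{i+1}\log(1-u_{i+1})-\Lambda_i\nu_i\log(1-u_i).
\]
Summing over $i<k$ and using~\eqref{eq:theta}, we get
\[
\sum_i\lambda_iJ_i\ge J_1-\nu_1\log(1-u_1)\ge u_1/\rho_1=\kappa.
\]
Equality holds throughout for the path given by $\nu_1=(1-u_1)/\rho_1$ and $\nu_{i+1}=\nu_ir_i(1-u_{i+1})/(1-r_iu_{i+1})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
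We first fix $k\ge2$ and let a parameter $z$ tend to infinity. Put
\[
\rho_i=\frac ik,\qquad\phi_i=\max\Bigl\{\phi(\rho_i),\frac1k\Bigr\}\quad(1\le i\le k),\qquad\phi_0=0,
\]
and
\[
b_i=k!\,\bigl\lceil z^{\phi_i-\phi_{i-1}}\log z\bigr\rceil,\qquad a=\bigl\lceil z^{\beta-1+\phi(0+)-1/k}\bigr\rceil.
\]
Take the tree of depth $k$ in which each node of depth $i-1$ has $b_i$ children, and let $V$ be its set of leaves. There are $n_i=b_1\cdots b_i=n^{\phi_i+o(1)}$ nodes of depth $i$. All our coupons will have size $\mu=qn$, where $q=a/b_1$. Their laws will be invariant under the automorphisms of the tree, which act transitively on $V$. Note that $q\le n^{-1/k+o(1)}$, and that $\mu=n^{\beta_k+o(1)}$ for a constant $\beta_k$ which tends to $\beta$ as $k\to\infty$.

\medskip\noindent\textbf{The percolation collector.}
Select $ka$ nodes of depth $1$ uniformly at random. For $1\le i<k$, let each selected node of depth $i$ independently select a uniformly random set of $r_ib_{i+1}$ of its children, where $r_i=i/(i+1)$. Let $X^+$ be the set of selected leaves. A selected node of depth $i\ge1$ has a proportion $\rho_i$ of its leaves in $X^+$, so $|X^+|=\mu$.

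Let $\sigma_j$ be the overlap of two leaves whose last common ancestor has depth $j$. Then $\sigma_k=1$, and
\[
\sigma_0=\frac{ka-1}{b_1-1}\rho_1=o(1),\qquad\sigma_j=\frac{r_jb_{j+1}-1}{b_{j+1}-1}\rho_{j+1}=\rho_j+o(1)\quad(1\le j<k).
\]
So the profile of $X^+$ is the step function equal to $\phi_i$ on $(\frac{i-1}k,\frac ik]$.

\medskip\noindent\textbf{The subtree collector.}
For $1\le i\le k$, let $X^{(i)}$ consist of the leaves below a uniformly random set of $qn_i$ nodes of depth $i$. Under $X^{(i)}$, two leaves have overlap $1$ if they share their ancestor of depth $i$. Otherwise they have overlap $c_i=(qn_i-1)/(n_i-1)=o(1)$. Put
\[
\pi_i=\frac{\sigma_i-\sigma_{i-1}}{1-c_i}=\frac1k+o(1).
\]
For two leaves whose last common ancestor has depth $j$, the $\pi$-weighted sum of these overlaps is
\[
\sum_i\pi_i\bigl(c_i+(1-c_i)\one_{\{i\le j\}}\bigr)=\sigma_j+C,
\]
where $C$ does not depend on $j$. Taking $j=k$ gives $\sum_i\pi_i=1+C$. Summing over the second leaf gives $\mu\sum_i\pi_i=\mu+Cn$. Since $\mu<n$, these force $C=0$. So the $\pi_i$ sum to $1$, and the mixture $X^-$ of the $X^{(i)}$ with weights $\pi_i$ has exactly the same pairwise intensities as $X^+$.

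\medskip\noindent\textbf{The covering time of $X^-$.}
All the leaves below a given node of depth $i$ lie in $X^-$ with probability at least $q(\pi_1+\dots+\pi_i)=(\rho_i+o(1))q$. A union bound over the $n_i$ such nodes shows that whp $T(X^-)\le(\phi_i/\rho_i+o(1))t_0$. Together with Proposition~\ref{prop:lower}, this gives whp
\begin{equation}\label{eq:Tminus}
T(X^-)=\Bigl(\min_i\frac{\phi_i}{\rho_i}+o(1)\Bigr)t_0.
\end{equation}
The minimum is at least $s_-(\phi)$. By considering $i=\lfloor k\rho\rfloor$ for fixed $\rho\in(0,1]$, we see that it tends to $s_-(\phi)$ as $k\to\infty$.

\medskip\noindent\textbf{The covering time of $X^+$.}
We show that whp
\begin{equation}\label{eq:Tplus}
T(X^+)\ge(s_+(\phi)-o(1))t_0.
\end{equation}
We may assume that $s_+=s_+(\phi)>0$. Fix $0<s<s_+$. Every scheme with levels $\rho_1,\dots,\rho_k$ satisfies $s_+\kappa\le\sum_i\lambda_i\phi_i$. By Lemma~\ref{lem:dual},
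\[
\min_\nu\sum_i\lambda_i\bigl(sJ_i(\nu)-\phi_i\bigr)\le-\Bigl(1-\frac s{s_+}\Bigr)\frac1k.
\]
By continuity this also holds when $\lambda_k=0$. The minimax theorem~\cite{Sio} therefore provides a single path $\nu$ such that
\begin{equation}\label{eq:path}
sJ_i(\nu)<\phi_i\qquad\text{for all }1\le i\le k.
\end{equation}

Draw $t=\lfloor st_0\rfloor$ coupons and put $A_i=\lfloor s\nu_i\log n\rfloor$. Call a node of depth $i$ \emph{light} if it is selected in at most $A_i$ of the draws. Since $A_k=0$, a light leaf is uncovered. We use Stirling's formula twice. As $q\to0$, a node of depth $1$ is light with probability at least
\[
\Pr\bigl(\mathrm{Bin}(t,q/\rho_1)=A_1\bigr)=n^{-sJ_1+o(1)}.
\]
Given all selections down to depth $i$, a child of a light node of depth $i$ is light with probability at least
\[
\Pr\bigl(\mathrm{Bin}(A_i,r_i)\le A_{i+1}\bigr)\ge n^{-s(J_{i+1}-J_i)+o(1)}.
\]

Given all selections down to depth $i\ge0$, the selections at depth $i+1$ are independent uniformly random subsets of fixed sizes. Their indicator variables are thus negatively associated~\cite{JP}. The events that distinct nodes of depth $i+1$ are light are decreasing functions of disjoint sets of these indicators, so they are pairwise non-positively correlated. Hence the number of light nodes of depth $i+1$ has conditional variance at most its conditional mean.

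By~\eqref{eq:path}, Chebyshev's inequality and induction on $i$, whp there are at least $n^{\phi_i-sJ_i-o(1)}\to\infty$ light nodes of depth $i$, for every $i$. The case $i=k$ proves~\eqref{eq:Tplus}.

\medskip\noindent\textbf{Letting $k$ grow.}
For each $k$ choose $z=z_k\ge k$ so large that $q\le1/k$, and that all the error terms and failure probabilities in the estimates for $n_i$, $\mu$ and $\sigma_j$ and in \eqref{eq:Tminus} and \eqref{eq:Tplus} are at most $1/(3k)$. The resulting sequence satisfies (i). For fixed $\rho\in(0,1)$ and large $k$ we have $\Phi(\rho)=\log n_i$ for some $i$ with $|i/k-\rho|\le2/k$. So the sequence has profile $\phi$, which gives (ii). Part (iii) follows from \eqref{eq:Tminus}, \eqref{eq:Tplus} and the upper bound in Theorem~\ref{thm:bounds}.

For (iv), we may assume that $s_-(\phi)<s<s_+(\phi)$. Let $t=\lfloor st_0\rfloor$. As the mixture moves from $X^-$ to $X^+$, the probability $\Pr(T\le t)$ moves continuously from $1-o(1)$ to $o(1)$. Choose a mixture for which it equals $\frac12$. Some sequence of coupons with $2\le T\le t$ then has positive probability, and repeating its first coupon shows that $\Pr(T=t)>0$. Hence $T_{1/2}=t$.
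\end{proof}

\section{Fast coverage}\label{sec:fast}

We begin with a simple lower bound for $s_+$.

\begin{lemma}\label{lem:ell}
For every profile $\phi$,
\[
s_+(\phi)\ge\inf_{0<\rho\le1}\frac{\phi(\rho)}{1-\ell(\rho)}\ge s_-(\phi).
\]
\end{lemma}

\begin{proof}
Given a scheme, consider the path $\nu_i=(1-\rho_i)/\rho_i$. Then $J_1=1-\ell(\rho_1)$, and
\[
J_{i+1}-J_i=\nu_{i+1}\log(1-\rho_{i+1})-\nu_i\log(1-\rho_i)=\ell(\rho_i)-\ell(\rho_{i+1}).
\]
So $\kappa\le\sum_i\lambda_i(1-\ell(\rho_i))$ by Lemma~\ref{lem:dual}, which gives the first inequality. The second holds because $1-\ell(\rho)\le\rho$.
\end{proof}

\subsection{A pairwise condition for fast coverage}

\begin{theorem}\label{thm:fast}\leavevmode
\begin{enumerate}
\item[(i)] Let $X$ be transitive with $\mu/n\to c\in[0,1)$. If
\[
N(\rho)\ge n^{\ell(\rho)/\ell(c)+\varepsilon}
\]
for some fixed $\rho\in(c,1)$ and $\varepsilon>0$, then $X$ is fast.
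\item[(ii)] For $c=0$ the exponent is best possible. There is a uniform transitive collector with $\mu=o(n)$ which is not fast, and which has $N(\rho)=n^{\ell(\rho)+o(1)}$ for every $\rho\in(0,1)$.
\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{Part (i).} Let $\alpha=\ell(\rho)/\ell(c)+\varepsilon$ and $F(\gamma)=(1-(1-\rho)^\gamma)/\rho$. Note that $F(1)=1$ and $F'(1)=\ell(\rho)$.

Suppose first that $c=0$. By~\eqref{eq:two}, for fixed $0<\gamma<1$ we have whp
\[
T\le\Bigl(\frac{1-(1-\gamma)\alpha}{F(\gamma)}+o(1)\Bigr)t_0.
\]
At $\gamma=1$ the fraction equals $1$ and has derivative $\alpha-\ell(\rho)=\varepsilon$. So it is less than $1$ for $\gamma$ slightly below $1$.

Now suppose that $c>0$, and fix $0<c'<c$. The average of $\rho_{xy}$ over $y$ is $\E|X|^2/(n\mu)\ge q$. Hence $N(c')\ge(q-c')n$, and $\Phi(c')=O(1)$. Apply Theorem~\ref{thm:tail} with levels $(c',\rho,1)$ and weights $(1-\zeta,\zeta(1-\gamma),\zeta\gamma)$. The rate of this scheme is $\kappa=(1-(1-c'F(\gamma))^\zeta)/c'$. Taking $\zeta$ arbitrarily small and $c'$ arbitrarily close to $c$, we find that whp
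\[
T\le\Bigl(\frac{1-(1-\gamma)\alpha}{-\log(1-cF(\gamma))}+o(1)\Bigr)\log n.
\]
At $\gamma=1$ the fraction equals $1/(-\log(1-c))$, and its logarithmic derivative is $\alpha-\ell(\rho)/\ell(c)=\varepsilon$. Again a value of $\gamma$ slightly below $1$ shows that $X$ is fast.

\medskip\noindent\textbf{Part (ii).} Take $X^+$ from Theorem~\ref{thm:sharp} with $\phi=1-\ell$ and $\beta=1$. By Lemma~\ref{lem:ell}, $s_+(\phi)\ge1$.
\end{proof}

The claims made after Example~\ref{ex:half} now follow. For that profile, $s_-=\min\{2(1-\alpha),1\}$. Since $\ell(\frac12)=\log2$, Lemma~\ref{lem:ell} gives $s_+=1$ when $\alpha\le\log2$. When $\alpha>\log 2$, Theorem~\ref{thm:fast} applies with $\rho$ slightly below $\frac12$.

In particular, the half block collector is fast for $\alpha>\log2$, although neither mechanism of \cite[Theorem~4.2]{FLM} applies to it. Indeed, it is uniform, and any partition of $V$ into at most $n/\mu$ parts has a part which lies in $X$ with probability at most $1/\binom{b}{b/2}$.

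\subsection{When the profile determines the covering time}

\begin{theorem}\label{thm:determined}
Let $\phi(0+)>0$. Then $s_-(\phi)=s_+(\phi)$ if and only if
\begin{equation}\label{eq:chord}
\phi(\rho)\ge\rho\,\phi(1-)\qquad\text{for all }0<\rho<1.
\end{equation}
In that case, every transitive collector with profile $\phi$ and with $|X|\le n^{1-\varepsilon}$, for a fixed $\varepsilon>0$, satisfies $T=(\phi(1-)+o(1))t_0$ whp.
\end{theorem}

\begin{proof}
Take the scheme with levels $(\rho,1)$ and weights $(1-\gamma,\gamma)$. Letting $\rho\to1$ and then $\gamma\to0$ shows that $s_+\le\phi(1-)$. If~\eqref{eq:chord} holds then $s_-\ge\phi(1-)$, so $s_-=s_+=\phi(1-)$, and Theorem~\ref{thm:bounds} gives the statement about $T$.

If~\eqref{eq:chord} fails, then $0<s_-<\phi(1-)$. Choose $\rho_0<1$ with $\phi(\rho_0)>s_-$. For $\rho\ge\rho_0$ we have $\phi(\rho)/(1-\ell(\rho))\ge\phi(\rho_0)$. For $\rho\le\rho_0$, the power series of $\ell$ gives $1-\ell(\rho)\le\vartheta\rho$ for a constant $\vartheta<1$, so $\phi(\rho)/(1-\ell(\rho))\ge s_-/\vartheta$. By Lemma~\ref{lem:ell}, $s_+>s_-$.
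\end{proof}

Informally, the profile determines $T$ exactly when the only saving comes from merging points whose overlap is close to $1$. For every other profile with $\phi(0+)>0$, there are two collectors with identical pairwise intensities whose covering times differ by a constant factor.

\section{Applications}\label{sec:apps}

\subsection{Covering a group by random translates}

Let $A$ be a non-empty subset of a group $G$ of order $n$, and let $X=gA$ for a uniformly random $g\in G$. This collector is uniform and transitive, and
\[
N(\rho)=\bigl|\{g\in G:|A\cap Ag|\ge\rho|A|\}\bigr|.
\]
Theorem~\ref{thm:tail} thus bounds the number of random translates needed to cover $G$ in terms of the sizes of the symmetry sets of $A$. No information about the structure of these sets is needed. For instance, suppose that $|A|=o(n)$, and that $|A\cap Ag|\ge|A|/2$ for at least $n^{0.7}$ elements $g$. By the proof of Theorem~\ref{thm:fast}, whp $(1-\eta)n\log n/|A|$ random translates cover $G$, where $\eta>0$ is an absolute constant.

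\subsection{Random $K$-SAT}

As explained in~\cite{FLM}, random $K$-SAT on $d$ variables is the collector on $V=\{0,1\}^d$ whose coupon is a uniformly random subcube of codimension $K$. Fix $K$, so that $c=2^{-K}$, and let $\delta>0$ be small. Two points at Hamming distance $\lfloor(\frac12-2\delta)d\rfloor$ have overlap $(\frac12+2\delta)^K+o(1)$. So for $\rho=(\frac12+\delta)^K$ and large $d$ we have $N(\rho)\ge n^{1-O(\delta^2)}$. On the other hand $\ell'\le-\frac12$, so $\ell(\rho)/\ell(c)\le1-\Omega(\delta)$. Theorem~\ref{thm:fast} shows that the collector is fast for every fixed $K$.

The failure of the first moment bound for $K$-SAT is well known, and arguments specific to the problem give much better constants; see for example~\cite{KKKS}. What the calculation adds is that this failure is forced by the pairwise intensities alone. It holds for every transitive collector with the same density and profile.

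\section{Concluding remarks}\label{sec:conclusion}

Theorem~\ref{thm:sharp} shows that our bounds are optimal as functions of the profile and the exponent of $\mu$. For the matrices $(q_{xy})$ constructed there, they are also optimal as functions of the whole matrix. Other matrices may carry more information than their profile does. Our extremal collectors also have $\mu=o(n)$, and we have not shown that Theorem~\ref{thm:fast}(i) is sharp for $c>0$. The second part of \cite[Problem~6.1]{FLM}, on concentration, is addressed here only through Theorem~\ref{thm:determined}.

Transitivity was used to make the uncovered point uniform, and again in Lemma~\ref{lem:gauss}. It is not clear whether it is needed.

\begin{problem}
Suppose that $X$ is not transitive, but that $\Pr(x\in X)$ and the multiset $\{q_{xy}:y\in V\}$ do not depend on $x$. Does the upper bound of Theorem~\ref{thm:bounds} still hold?
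\end{problem}

It is also natural to ask how much is gained from correlations of higher order.

\begin{problem}
For fixed $r\ge3$, determine the range of $T_{1/2}/t_0$ over uniform transitive collectors, given the distribution of the intensities $\Pr(x_1,\dots,x_j\in X)$ for $j\le r$.
\end{problem}

\end{document}
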